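\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{natbib}

\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}

\begin{document}

\title{\bf On the convergence to zero of the Poisson-gamma state space models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Poisson-gamma state space (PGSS) model, the predictive probability of a zero count tends to one with the forecast horizon, although the predictive mean never changes. We prove this in a few lines for all values of the hyper-parameters and the discount factor. The Laplace transform of the state stays constant along a deterministic sequence of arguments, and Bernoulli's inequality forces that sequence to diverge. The proof needs no auxiliary lemma, no distinction of cases and no martingale theorem. The same sequence also gives the exact rate of convergence.
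\end{abstract}

\section{Introduction}

The Poisson-gamma state space (PGSS) model \citep{smith1986,harvey1989} describes counts $y_1,y_2,\dots$ whose latent intensity is multiplied by a random shock in each period:
\begin{equation} \label{eq:model}
\begin{split}
y_t \mid \theta_t &\sim \mathrm{Poisson}(\theta_t), \\
\theta_t &= \theta_{t-1}\eta_t/\gamma, \qquad \eta_t \sim \mathrm{Beta}(\gamma a_{t-1},(1-\gamma)a_{t-1}).
\end{split}
\end{equation}
Here $\gamma\in(0,1)$ is the discount factor, $a_t=\gamma a_{t-1}+y_t$, and $\theta_0\sim\mathrm{Gamma}(a_0,b_0)$ with shape $a_0>0$ and rate $b_0>0$. Its closed-form filter makes the model convenient for sequential forecasting; see, for example, \citet{aktekin2013}.

\citet{irie2025} studied its forecasts at long horizons. Their main result (their Proposition~2) is that
\begin{equation} \label{eq:main}
\mathbb{P}[y_t=0]\to 1 \quad \text{as } t\to\infty, \qquad \text{for all } a_0>0,\ b_0>0,\ \gamma\in(0,1).
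\end{equation}
They derive a recurrence for the probability generating function of $y_t$, and show by two further inductions that $\mathbb{P}[y_t=0]$ is monotone in $b_0$ and in $t$. They then solve a fixed-point equation for $b_0=1/(1-\gamma)$, and reach the other values of $b_0$ by comparison and approximation.

A shorter but less elementary route goes back to \citet{grunwald1997}, who used martingales to obtain the almost sure convergence of sample paths in a class of non-negative Bayesian time series models. For the PGSS model it runs as follows. The posterior mean of $\theta_t$ is a non-negative martingale, so it converges almost surely by Doob's theorem. Hence $a_t$ converges, and the integers $y_t=a_t-\gamma a_{t-1}$ are eventually constant. A second argument, such as L\'evy's conditional Borel--Cantelli lemma, then excludes a positive constant.

The proof in this article involves neither the convergence of a random sequence nor the identification of a random limit. We work with the state, through $\mathbb{P}[y_t=0]=\mathbb{E}[e^{-\theta_t}]$. Given $y_1,\dots,y_t$, the Laplace transforms of $\theta_t$ and $\theta_{t+1}$ are both deterministic functions raised to the power $a_t$. They can therefore be matched by a change of argument that does not depend on the data, and \eqref{eq:main} reduces to Bernoulli's inequality. Nothing about the behavior of $a_t$ is needed, not even its mean.

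Two ingredients have precedents. That the shape parameter enters as an exponent is also used in Lemma~1 of \citet{irie2025}, for the generating function of the counts. Holding a Laplace transform fixed by moving its argument is a classical device for branching processes \citep{seneta1968,heyde1970}. Our contribution is to apply this device to the evolution step of the filter, which removes the counts from the calculation.

Section~2 recalls the filter, and Section~3 records the predictive moments. Section~4.1 contains the entire proof of \eqref{eq:main} and depends only on Section~2. Sections~4.2 and~4.3 add the almost sure statement and the rate.

\section{Preliminary results}

\subsection{The PGSS models}

Write $y_{1:t}=(y_1,\dots,y_t)$, with $y_{1:0}$ empty, and define $\theta_{0:t}$ likewise. The variables in \eqref{eq:model} are generated in the order $\theta_0,\theta_1,y_1,\theta_2,y_2,\dots$. Thus the beta law is that of $\eta_t$ given $(\theta_{0:(t-1)},y_{1:(t-1)})$, and the Poisson law is that of $y_t$ given $(\theta_{0:t},y_{1:(t-1)})$.

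Define $b_t=\gamma b_{t-1}+1$ and $b^{\ast}=1/(1-\gamma)$. The sequence $b_t$ is positive and deterministic, and
\begin{equation*}
b_t=b^{\ast}+\gamma^t(b_0-b^{\ast})\to b^{\ast}.
\end{equation*}

\subsection{Known results}

If $X\sim\mathrm{Gamma}(a,b)$, then $\mathbb{E}[e^{-sX}]=(1+s/b)^{-a}$ for $s\ge0$. The standard filter of the model \citep{harvey1989} states that, for all $t\ge0$,
\begin{equation} \label{eq:filter}
\theta_t \mid y_{1:t}\sim\mathrm{Gamma}(a_t,b_t), \qquad
\theta_{t+1}\mid y_{1:t}\sim\mathrm{Gamma}(\gamma a_t,\gamma b_t).
\end{equation}
For completeness, we recall the induction. The first formula holds at $t=0$. It implies the second, because the product of independent $\mathrm{Gamma}(a,b)$ and $\mathrm{Beta}(\gamma a,(1-\gamma)a)$ variables is $\mathrm{Gamma}(\gamma a,b)$. Multiplying the second density by the likelihood, which is proportional to $\theta^{y_{t+1}}e^{-\theta}$, gives the first formula at $t+1$.

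\section{Predictive mean and variance}

The constant mean and diverging variance are Proposition~1 of \citet{irie2025}; see also Lemmas~2 and~3 of \citet{ahn2023}, who compare the two laws in \eqref{eq:filter} as we do here. These facts are not used later.

\begin{prp} \label{prp:moment}
Let $\mu=a_0/b_0$. For every $t\ge1$,
\begin{equation*}
\mathbb{E}[y_t]=\mu, \qquad
\mathbb{V}[y_t]=\mu\left(1+\frac{1}{b_0}+\frac{1-\gamma}{\gamma}\sum_{k=0}^{t-1}\frac{1}{b_k}\right).
\end{equation*}
In particular, $\mathbb{V}[y_t]\to\infty$ as $t\to\infty$.
\end{prp}

\noindent
{\it Proof.} Both laws in \eqref{eq:filter} have mean $a_t/b_t$, so $\mathbb{E}[\theta_{t+1}]=\mathbb{E}[a_t/b_t]=\mathbb{E}[\theta_t]$, and the common value is $\mu$. Their second moments differ by $(1-\gamma)a_t/(\gamma b_t^2)$, so $\mathbb{V}[\theta_{t+1}]=\mathbb{V}[\theta_t]+(1-\gamma)\mu/(\gamma b_t)$. Now use $\mathbb{V}[\theta_0]=\mu/b_0$, $\mathbb{E}[y_t]=\mathbb{E}[\theta_t]$ and $\mathbb{V}[y_t]=\mathbb{E}[\theta_t]+\mathbb{V}[\theta_t]$. The sum diverges because $b_k\to b^{\ast}$. $\square$

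\section{Convergence in distribution}

\subsection{The probability of a zero count}

\begin{prp} \label{prp:conv}
For all $a_0>0$, $b_0>0$ and $\gamma\in(0,1)$, we have $\mathbb{P}[y_t=0]\to1$ as $t\to\infty$.
\end{prp}

\noindent
{\it Proof.} Fix $s_0>0$, and define positive constants $s_1,s_2,\dots$ by
\begin{equation} \label{eq:s}
\left(1+\frac{s_{t+1}}{\gamma b_t}\right)^{\gamma}=1+\frac{s_t}{b_t}.
\end{equation}
Raise both sides to the power $-a_t$. By \eqref{eq:filter}, the result reads
$\mathbb{E}[e^{-s_{t+1}\theta_{t+1}}\mid y_{1:t}]=\mathbb{E}[e^{-s_t\theta_t}\mid y_{1:t}]$.
Taking expectations, we see that $\mathbb{E}[e^{-s_t\theta_t}]$ does not depend on $t$:
\begin{equation} \label{eq:const}
\mathbb{E}[e^{-s_t\theta_t}]=(1+s_0/b_0)^{-a_0}.
\end{equation}
Bernoulli's inequality, $(1+x/\gamma)^{\gamma}<1+x$ for $x>0$, applied to \eqref{eq:s} gives $s_t<s_{t+1}$. If $s_t$ had a finite limit $s$, then letting $t\to\infty$ in \eqref{eq:s} would give equality at $x=s/b^{\ast}>0$. Hence $s_t\to\infty$. For all large $t$ we therefore have $s_t\ge1$ and
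\begin{equation*}
\mathbb{P}[y_t=0]=\mathbb{E}[e^{-\theta_t}]\ge\mathbb{E}[e^{-s_t\theta_t}]=(1+s_0/b_0)^{-a_0}.
\end{equation*}
The right-hand side is arbitrarily close to $1$ when $s_0$ is small. $\square$

\medskip

In particular, the predictive quantile at any fixed level in $(0,1)$ equals zero at all sufficiently long horizons.

\subsection{Extension to sample paths}

The almost sure conclusion of the martingale approach can be recovered from Proposition~\ref{prp:conv} by elementary means.

\begin{cor} \label{cor:as}
With probability one, $y_t=0$ for all sufficiently large $t$.
\end{cor}

\noindent
{\it Proof.} By \eqref{eq:filter} and Proposition~\ref{prp:conv}, $\mathbb{E}[(1+1/b_t)^{-a_t}]=\mathbb{E}[e^{-\theta_t}]\to1$. As $b_t$ is bounded, $a_t\to0$ in probability. For $t\ge1$ we have $b_t\ge1$, so Jensen's inequality gives
\begin{equation*}
\mathbb{P}[y_{t+1}=0\mid y_{1:t}]=\mathbb{E}[e^{-\theta_{t+1}}\mid y_{1:t}]\ge e^{-a_t/b_t}\ge e^{-a_t}.
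\end{equation*}
If $y_{t+1}=\dots=y_{t+k}=0$, then $a_{t+k}=\gamma^k a_t$. Multiplying the successive conditional probabilities, we obtain
\begin{equation*}
\mathbb{P}[y_u=0 \text{ for all } u>t]\ge\mathbb{E}\left[\prod_{k=0}^{\infty}e^{-\gamma^k a_t}\right]=\mathbb{E}[e^{-a_t/(1-\gamma)}],
\end{equation*}
which tends to $1$. $\square$

\subsection{Rate of convergence}

Running \eqref{eq:s} backwards turns the bound in Section~4.1 into an equality. To estimate the result we sum increments of reciprocals, as in the usual proof of Kolmogorov's estimate for critical branching processes \citep[Chapter~I]{athreya1972}.

\begin{prp} \label{prp:rate}
For fixed $a_0$, $b_0$ and $\gamma$, as $n\to\infty$,
\begin{equation*}
\mathbb{P}[y_n>0]=\frac{a_0}{b_0}\cdot\frac{2\gamma}{(1-\gamma)^2}\cdot\frac1n+O\!\left(\frac{\log n}{n^2}\right).
\end{equation*}
\end{prp}

\noindent
{\it Proof.} Set $s_n=1$ and solve \eqref{eq:s} for $t=n-1,\dots,0$. That is,
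\begin{equation*}
s_t=g(s_{t+1},b_t), \qquad g(s,b)=b\left\{\left(1+\frac{s}{\gamma b}\right)^{\gamma}-1\right\}\in(0,s).
\end{equation*}
By \eqref{eq:const}, $\mathbb{P}[y_n=0]=(1+s_0/b_0)^{-a_0}$, where $s_0$ now depends on $n$.

Let $I$ be the closed interval with endpoints $b_0$ and $b^{\ast}$, which contains every $b_t$. Taylor's formula gives $g(s,b)=s-(1-\gamma)s^2/(2\gamma b)+O(s^3)$, and hence
\begin{equation} \label{eq:D}
D(s,b)\equiv\frac{1}{g(s,b)}-\frac1s=\frac{1-\gamma}{2\gamma b}+O(s),
\end{equation}
uniformly on $(0,1]\times I$. Thus $D$ extends to a positive continuous function on $[0,1]\times I$, with a minimum $\delta>0$. Since $1/s_t-1/s_{t+1}=D(s_{t+1},b_t)\ge\delta$, we have $s_{t+1}\le1/\{1+\delta(n-t-1)\}$ for $0\le t<n$. Inserting this bound and $b_t=b^{\ast}+O(\gamma^t)$ into \eqref{eq:D} and summing,
\begin{equation*}
\frac{1}{s_0}=1+\sum_{t=0}^{n-1}\left\{\frac{(1-\gamma)^2}{2\gamma}+O\!\left(\gamma^t+\frac{1}{n-t}\right)\right\}
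=\frac{(1-\gamma)^2}{2\gamma}\,n+O(\log n).
\end{equation*}
The claim follows from $1-(1+s_0/b_0)^{-a_0}=a_0s_0/b_0+O(s_0^2)$. $\square$

\end{document}
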